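\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\Pr\left(#1\right)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of the Upper Bound on the M/M/k Queue\\ With Deterministic Setup Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the M/M/k/Setup-Deterministic queue, idle servers shut down and need a fixed time $\beta$ to restart. Williams, Wang and Harchol-Balter proved an upper bound on the average length of this queue when the offered load $R=k\rho$ and the relative setup time $\mu\beta$ are both at least $100$. Their proof cuts a renewal cycle into pieces along several nested families of stopping times.

We give a short proof of their theorem, based on steady-state drift identities and one comparison with a random walk. Under their assumptions we obtain the smaller bound $3.6\,\mu\beta\sqrt R+\rho/(1-\rho)$, as a special case of a bound that holds for every $k$, every load $\rho<1$ and every $\beta>0$. Under their assumptions, the same lemmas also give a lower bound of the same order, with a small constant that we do not compute.
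\end{abstract}

\section{Introduction}

\subsection{Why Study Setup Times?}
An operator can save energy by shutting down idle servers. The price is the \emph{setup time}, the delay before a restarted server can take a job. In computing applications this delay is nearly constant and can be hundreds of times longer than a job. One would like to know how much queueing it causes.

\subsection{Prior Art on Deterministic Setup}
\citet{WHW22} gave a lower bound on the average wait in the M/M/k with Deterministic setup times. \citet{WWH25} then proved an upper bound, which is the main theorem of their paper, together with a lower bound of the same order. They assume that the offered load $R$ and the setup time measured in mean service times, $\mu\beta$, are at least $100$. We know of no other proof of their upper bound.

\subsection{Our Results}
We reprove that upper bound, with its stated constants (Theorem~\ref{thm:wwh}). It follows from a bound valid for every stable system (Theorem~\ref{thm:main}), which for $R\ge100$ and $\mu\beta\ge100$ gives
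\begin{equation}\label{eq:clean}
\ex{Q}\le 3.6\,\mu\beta\sqrt R+\frac{\rho}{1-\rho}.
\end{equation}
Here $Q$ is the steady-state queue length and $\rho<1$ is the load. As a supplement, we recover the fact that \eqref{eq:clean} is tight up to an absolute constant in the same range (Theorem~\ref{thm:tight}). We do not recover the explicit constants in the lower-bound proof of \citet{WWH25}.

\subsection{Challenges and Our Approach}
\paragraph{The difficulty.} The state of the system includes a clock for each server in setup. \citet{WWH25} handle these clocks with their Method of Intervening Stopping Times. They split a renewal cycle into an accumulation phase and a draining phase, split the first into epochs and each epoch into rises and falls, and split the second at crossings of a threshold. They also need two moments of the backlog between the phases, a lower bound on the cycle length, and Berry--Esseen and hitting-time estimates.

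\paragraph{Our approach.} We consider one clock at a time, in steady state. Multiplying a server's clock by the backlog above that server gives a test function whose drift is unaffected by canceled setups. The resulting exact identity reduces the problem to bounding how far the number of busy servers falls below $R$, and a gambler's ruin argument does that. We never estimate how the queue drains or how long a renewal cycle lasts.

\subsection{Outline}
Section~\ref{sec:model} defines the model, Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:results} states the results. Section~\ref{sec:ideas} derives the upper bound from three lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:tight} proves tightness and is not needed for the upper bound.

\section{Model: The M/M/k/Setup-Deterministic Queue}\label{sec:model}

\paragraph{Jobs and servers.} The model is that of \citet{WWH25}. There are $k$ servers, Poisson arrivals of rate $k\lambda$, and independent $\mathrm{Exp}(\mu)$ service times. The load is $\rho\triangleq\lambda/\mu\in(0,1)$. The offered load is $R\triangleq k\rho$, which need not be an integer. At time $t$ there are $N(t)$ jobs, of which $Z(t)$ are in service and $Q(t)=N(t)-Z(t)$ are waiting.

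\paragraph{The setup dynamics.} Server $i$ is \emph{off} whenever $N(t)<i$. It enters \emph{setup} when $N$ jumps from $i-1$ to $i$. If $N$ then stays at or above $i$ for time $\beta$, the server turns \emph{on}, and it stays on until $N$ drops below $i$. If $N$ drops below $i$ sooner, the setup is canceled. Thus the servers that are on are $1,\dots,Z(t)$, and all of them are busy. The \emph{clock} of server $i$ is
\[
Y_i(t)\triangleq\begin{cases}\beta&\text{if server $i$ is off,}\\ \text{its remaining setup time}&\text{if server $i$ is in setup,}\\ 0&\text{if server $i$ is on.}\end{cases}
\]

\paragraph{Construction.} Let $\Pi_A,\Pi_1,\dots,\Pi_k$ be independent Poisson processes, the first of rate $k\lambda$ and the others of rate $\mu$. The points of $\Pi_A$ are the arrivals. A point of $\Pi_i$ is a departure if server $i$ is on, and is ignored otherwise. Sample paths are right-continuous.

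\paragraph{Steady state.} The Markov process $(N,Y_1,\dots,Y_k)$ regenerates when the system empties, its cycles have finite mean, and $N$ has finite moments of all orders in steady state. Appendix~\ref{app:stable} checks these routine facts. Variables written without a time argument have the steady-state law.

\section{Related Work}\label{sec:related}

\paragraph{Other setup models.} \citet{Welch64} solved the single-server case, and \citet{RRR13} gave an exact computational method for $k$ servers with Exponential setup times. \citet{HS24} study the G/G/k with general setup times that cannot be canceled. They combine a work decomposition law with a bound on the number of arrivals during a setup, and our proof has the same outline. In our notation, their setup term is of order $k+\mu\beta R$. To reach $\mu\beta\sqrt R$ one must also count the departures during a setup, which is the role of Lemmas~\ref{lem:setup} and~\ref{lem:deficit}.

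\paragraph{Ideas taken from the original proof.} From \citet{WWH25} we take the Poisson construction, the centering of $N$ at $R$, and the use of server shutoffs as renewal points. We also use their observation that, once only $R-j$ servers remain on, the number of jobs can be compared with a random walk that never drops below its starting point with probability $j/R$. We use none of their lemmas.

\paragraph{Drift methods.} Setting the steady-state drift of a test function to zero is a standard technique \citep{Miy94,ES12}, as is putting residual times into the test function \citep{BDM17}. Lemma~\ref{lem:decomp} is a truncated queue-length version of the work decomposition law \citep{SGH20,HS24}.

\section{Results}\label{sec:results}

We state the results for $\ex Q$. By Little's Law, dividing by $k\lambda$ gives the average waiting time. The first statement is the theorem to be reproved.

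\begin{theorem}[Upper Bound of {\citealp[Theorem~1]{WWH25}}]\label{thm:wwh}
If $R\ge100$ and $\mu\beta\ge100$, then
\[
\ex Q\le 3.6\sqrt{\mu\beta R}+2.04\frac{\rho}{1-\rho}
+\frac{4.05\mu\beta^2\sqrt R+g\big(9(\mu\beta)^2R,\;3\mu\beta\sqrt R,\;k(1-\rho)\big)}{\beta+\frac{L_1\mu\beta\sqrt R}{\mu k(1-\rho)}},
\]
where $g(x,y,z)\triangleq\frac{x}{2\mu z}+y\big[\frac{R}{\mu z^2}+\frac{3}{2\mu z}\big]$ and $L_1\triangleq\frac23\sqrt{\pi/2}$.
\end{theorem}

\begin{theorem}[Upper Bound for All Parameters]\label{thm:main}
For every $k\ge1$, $\rho\in(0,1)$ and $\beta>0$,
\[
\ex Q\le\frac{\rho}{1-\rho}+(2\mu\beta+1)\,a+\frac12,
\qquad\text{where}\quad a\triangleq\sqrt{3R\Big(1+\frac{4}{\mu\beta}\Big)}.
\]
\end{theorem}

\begin{theorem}[Multiplicative Tightness; cf.\ {\citealp[Theorem~3]{WWH25}}]\label{thm:tight}
There is an absolute constant $c>0$ such that, if $R\ge100$ and $\mu\beta\ge100$, then
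\[
\ex Q\ge c\Big(\mu\beta\sqrt R+\frac{\rho}{1-\rho}\Big).
\]
\end{theorem}

\paragraph{Theorem~\ref{thm:main} implies Theorem~\ref{thm:wwh}.}
If $R\ge100$ and $\mu\beta\ge100$, then $a\le1.77\sqrt R$, $2\mu\beta+1\le2.01\mu\beta$ and $\frac12\le0.001\mu\beta\sqrt R$. This gives \eqref{eq:clean}. Now keep only the first term of $g$. Since $L_1<1$, the last fraction in Theorem~\ref{thm:wwh} is at least
\[
\mu\beta\sqrt R\cdot\frac{4.05+4.5\sqrt R/(k-R)}{1+L_1\sqrt R/(k-R)}\ge4.05\,\mu\beta\sqrt R.
\]
So the bound in Theorem~\ref{thm:wwh} exceeds the bound in \eqref{eq:clean}. \qed

\section{Key Ideas and Techniques}\label{sec:ideas}

From here on we measure time in mean service times, so that $\mu=1$ and jobs arrive at rate $R$. We write $z\triangleq k-R$, so that $\rho/(1-\rho)=R/z$.

\subsection{Initial Steps: Drift and the Server Deficit}
We use three test functions $V$, namely $N$, $(N-R)^2$ and $(N-i)Y_{i+1}$. Each jumps only at arrivals and departures, and is piecewise linear in time between them. The \emph{drift} of $V$ is
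\[
R\cdot(\text{jump of $V$ at an arrival})+Z\cdot(\text{jump of $V$ at a departure})+(\text{time derivative of $V$}).
\]
Subtracting the integrated drift from $V$ leaves a martingale, and all terms are integrable because $N$ has finite moments. So in steady state the drift has mean zero.

The drift of $N$ is $R-Z$, so $\ex Z=R$. Define the \emph{deficit} $D\triangleq(R-Z)^+$. Then
\begin{equation}\label{eq:basic}
\ex Q=\ex{N-R}\qquad\text{and}\qquad\ex D=\ex{(Z-R)^+}\le z.
\end{equation}

\subsection{Statement of Three Main Lemmas}
The first lemma bounds the queue by the backlog present while servers are missing. The second bounds that backlog by $\beta$ times the deficit. The third bounds the deficit. All three hold for every $k$, $\rho\in(0,1)$ and $\beta>0$.

\begin{lemma}[Decomposition of the Queue Length]\label{lem:decomp}
For every integer $m$ with $R<m\le k$,
\[
(m-R)\,\ex Q\le R+\ex{(N-R)(m-Z)^+},
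\]
with equality when $m=k$.
\end{lemma}

\begin{lemma}[Backlog During Setup]\label{lem:setup}
For every integer $i$ with $0\le i<k$,
\[
\ex{(N-i)^+\ind{Z\le i}}=\ex{Y_{i+1}(R-Z)}\le\beta\,\ex{D\,\ind{Z\le i}}.
\]
\end{lemma}

\begin{lemma}[Upper Bound on the Deficit]\label{lem:deficit}
With $a$ as in Theorem~\ref{thm:main}, we have $\ex{D^2}\le a\,\ex D$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}, Assuming the Three Main Lemmas}
Set
\begin{equation}\label{eq:m}
m\triangleq\min(k,\lceil R+a\rceil),\qquad h\triangleq m-R,\qquad\text{so that}\quad\min(z,a)\le h\le a+1.
\end{equation}
We have $(m-Z)^+=\sum_{i=0}^{m-1}\ind{Z\le i}$ and $N-R\le(N-i)^++(i-R)^+$. Hence Lemmas~\ref{lem:decomp} and~\ref{lem:setup} give
\[
h\,\ex Q\le R+\sum_{i=0}^{m-1}\Big((i-R)^++\beta\,\ex{D\,\ind{Z\le i}}\Big)
\le R+\frac{h^2}2+\beta\,\ex{D(m-Z)^+}.
\]
Since $m-Z=h+D$ whenever $D>0$, this says that
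\[
\ex Q\le\frac Rh+\frac h2+\beta\,\ex D+\beta\,\frac{\ex{D^2}}h.
\]
Lemma~\ref{lem:deficit} and $\ex D^2\le\ex{D^2}$ give $\ex D\le a$. Together with \eqref{eq:basic}, this gives $\ex D\le\min(z,a)\le h$, and so $\ex{D^2}\le ah$. Finally, $R/h\le R/z+R/a\le R/z+a/3$. Therefore
\[
\ex Q\le\frac Rz+\frac a3+\frac{a+1}2+2\beta a\le\frac Rz+(2\beta+1)a+\frac12,
\]
which is Theorem~\ref{thm:main}. \qed

\section{Proof of the Three Main Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:decomp}, Decomposition of the Queue Length}
The drift of $(N-R)^2$ is $2(N-R)(R-Z)+R+Z$, so $\ex{(N-R)(Z-R)}=R$. Writing $m-R=(Z-R)+(m-Z)$ and using \eqref{eq:basic}, we obtain
\[
(m-R)\,\ex Q=R+\ex{(N-R)(m-Z)}.
\]
If $Z>m$, then $N\ge Z>R$. So replacing $m-Z$ by $(m-Z)^+$ cannot decrease the right side, and it changes nothing when $m=k$. \qed

\subsection{Proof of Lemma~\ref{lem:setup}, Backlog During Setup}
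Let $Y\triangleq Y_{i+1}$ and $V\triangleq(N-i)Y$. The clock $Y$ jumps only when it is reset to $\beta$, which happens when $N$ drops from $i+1$ to $i$. At that moment $V$ falls from $Y$ to $0$, exactly as it would without the reset. Thus every arrival adds $Y$ to $V$, and every departure subtracts $Y$.

Between jumps, $Y$ decreases at rate $1$ while server $i+1$ is in setup, that is, while $Z\le i<N$. Otherwise it is constant. The drift of $V$ is therefore
\[
Y(R-Z)-(N-i)^+\ind{Z\le i},
\]
which proves the equality. The inequality follows from $0\le Y\le\beta\,\ind{Z\le i}$. \qed

\subsection{Proof of Lemma~\ref{lem:deficit}, Upper Bound on the Deficit}
Fix an integer $i$ with $0\le i<R$, and let $j\triangleq R-i$. We first show that
\begin{equation}\label{eq:hazard}
\pr{Z=i}\ge\frac{\beta j/R}{\beta+4R/j^2}\,\pr{Z\le i}.
\end{equation}

\paragraph{Comparison with a random walk.}
Whenever server $i+1$ goes from on to off, we have $N=Z=i$ and no server is in setup, so the process regenerates. Start at such a moment, and let $T\ge\beta$ be the time at which server $i+1$ next turns on. Within this cycle, $Z\le i$ holds exactly on $[0,T)$. By the Renewal-Reward Theorem,
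\begin{equation}\label{eq:ratio}
\frac{\pr{Z=i}}{\pr{Z\le i}}=\frac{\ex{\int_0^T\ind{Z(t)=i}\,dt}}{\ex T}.
\end{equation}
Let $W(t)\triangleq\Pi_A(0,t]-\sum_{l=1}^i\Pi_l(0,t]$. This walk steps up at rate $R$ and down at rate $i$. By the gambler's ruin formula, it ever falls $n\ge1$ steps below its current position with probability $(i/R)^n$. Before time $T$ only servers $1,\dots,i$ can be on, so
\[
N(t)\ge i+W(t)\qquad\text{for }0\le t<T.
\]

\paragraph{The numerator.}
With probability $1-i/R=j/R$, the walk never becomes negative. In that case $N\ge i$ on $[0,T)$, so $Z=i$ on all of $[0,T)$. The numerator in \eqref{eq:ratio} is therefore at least $\beta j/R$.

\paragraph{The denominator.}
Let $G\triangleq\sup\{t:W(t)\le0\}$. Then $T\le G+\beta$, since otherwise $N\ge i+1$ throughout $[G,G+\beta]$, which would turn server $i+1$ on before $T$. For $i\ge1$, the Markov property at time $t$, the inequality $\min(1,x)\le\sqrt x$ and the Poisson generating function give
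\[
\pr{G>t}\le\ex{\min\big(1,(i/R)^{W(t)}\big)}\le\ex{(i/R)^{W(t)/2}}=e^{-(\sqrt R-\sqrt i)^2t}.
\]
For $i=0$ the final bound also holds, because $G$ is then the first arrival time. Since $\sqrt R-\sqrt i\ge j/(2\sqrt R)$, we get $\ex T\le\beta+4R/j^2$. This proves \eqref{eq:hazard}.

\paragraph{Summing over $i$.}
Let $f(x)\triangleq(x^2/R-4/\beta)^+$. Multiplying \eqref{eq:hazard} by $j$ and using $1/(1+x)\ge(1-x)^+$ for $x\ge0$, we find that $j\pr{Z=i}\ge f(j)\pr{Z\le i}$. Sum this over $0\le i<R$. Since $f$ is nonnegative and nondecreasing on $[0,\infty)$,
\[
\ex D\ge\mathbb E\Bigg[\sum_{Z\le i<R}f(R-i)\Bigg]\ge\ex{\int_0^Df(x)\,dx}\ge\frac{\ex{D^3}}{3R}-\frac4\beta\,\ex D.
\]
In other words, $\ex{D^3}\le a^2\,\ex D$. By Cauchy--Schwarz, $\ex{D^2}\le\sqrt{\ex D\,\ex{D^3}}\le a\,\ex D$. \qed

\medskip
This completes the proofs of Theorems~\ref{thm:wwh} and~\ref{thm:main}.

\section{Proof of Multiplicative Tightness}\label{sec:tight}

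We now prove Theorem~\ref{thm:tight}. Assume $R\ge100$ and $\beta\ge100$, so that $\sqrt R\le a\le2\sqrt R$. Keep $m$ and $h$ from \eqref{eq:m}, and set $u\triangleq\min(z,a)$ and $\ell\triangleq\lfloor R-a\rfloor$. Then $\ell\ge1$, $R-\ell\le3\sqrt R$ and $m-\ell\le5\sqrt R$.

\paragraph{Lower bound on $\pr{Z<m}$.}
Cauchy--Schwarz and Lemma~\ref{lem:deficit} give $\ex D^2\le a\,\ex D\pr{Z<m}$. With \eqref{eq:basic}, this yields $h\pr{Z\ge m}\le\ex D\le a\pr{Z<m}$. Hence
\[
\pr{Z<m}\ge\frac h{a+h}\ge\frac u{2a}.
\]

\paragraph{Lower bound on $\pr{Z\le\ell}$.}
Run the stationary process, and let $\sigma\triangleq\inf\{t\ge0:N(t)<m\}$. If $Z(\beta)<m$ then $\sigma\le\beta$, so $\pr{\sigma\le\beta}\ge u/(2a)$. Let $\xi$ be the increment of $\Pi_A-\sum_{l=1}^\ell\Pi_l$ over $(\sigma,\sigma+1]$. It is independent of $\sigma$, and is a difference of independent Poisson variables with means $R$ and $\ell$. There is an absolute constant $p>0$ with $\Pr(\xi\le-5\sqrt R)\ge p$. For large $R$ this follows from the central limit theorem. For bounded $R$, consider the event that the interval contains no arrivals and at least $5\sqrt R$ points of $\Pi_1$.

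Suppose that $\sigma\le\beta$ and $\xi\le-5\sqrt R$. Then $Z\le\ell$ at some time in $[\sigma,\sigma+1]\subseteq[0,2\beta]$. Otherwise servers $1,\dots,\ell$ would be on throughout $[\sigma,\sigma+1]$, giving the contradiction $Z(\sigma+1)\le N(\sigma)+\xi<\ell$. After a shutoff, server $\ell+1$ needs more than time $\beta$ to turn on again. So $Z\le\ell$ also holds at one of the three times $0,\beta,2\beta$. By stationarity,
\[
\pr{Z\le\ell}\ge\frac{pu}{6a}.
\]

\paragraph{Lower bound on the backlog.}
The clock $Y_{\ell+1}$ equals $\beta$ while its server is off. Its time average over any setup, completed or canceled, is at least $\beta/2$. Hence $\ex{Y_{\ell+1}}\ge\frac\beta2\pr{Z\le\ell}$. When $Z\le\ell$, we have $Q\ge(N-\ell)^+$ and $R-Z\ge a$. So the equality in Lemma~\ref{lem:setup} gives
\begin{equation}\label{eq:backlog}
\ex{Q\,\ind{Z\le\ell}}\ge a\,\ex{Y_{\ell+1}}\ge\varepsilon\beta u,\qquad\text{where }\varepsilon\triangleq p/12.
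\end{equation}

\paragraph{First case: $z\ge\sqrt R/8$.}
Here $u\ge\sqrt R/8$ and $R/z\le\beta\sqrt R$. So \eqref{eq:backlog} gives $\ex Q\ge\frac\varepsilon{16}(\beta\sqrt R+R/z)$.

\paragraph{Second case: $z<\sqrt R/8$.}
Here $u=z$. Apply Lemma~\ref{lem:decomp} with $m=k$, and use $N-R\ge Q-D$:
\[
z\,\ex Q\ge R+\ex{Q(k-Z)}-\ex{D(z+D)}\ge R+\varepsilon\beta az-2az.
\]
The last step uses \eqref{eq:backlog}, the fact that $k-Z\ge a$ when $Z\le\ell$, and the bounds $\ex D\le a$ and $\ex{D^2}\le a\,\ex D\le az$. Since $2az\le R/2$, we get $\ex Q\ge R/(2z)+\varepsilon\beta\sqrt R$.

In both cases, Theorem~\ref{thm:tight} holds with $c=\varepsilon/16$. \qed

\section{Conclusion and Future Work}

\paragraph{Summary.} The upper bound of \citet{WWH25} comes down to two facts. The mean backlog behind a server in setup is at most $\beta$ times the mean deficit. For long setup times, the mean deficit is at most of order $\sqrt R$.

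\paragraph{Sharper constants.} At fixed load and for large $R$ and $\mu\beta$, the approximation of \citet{WWH25} predicts that the coefficient of $\mu\beta\sqrt R$ is $\frac12\sqrt{\pi/2}\approx0.63$. Our bound has $3.6$. The exact identity in Lemma~\ref{lem:setup} may be a useful starting point for closing this gap.

\appendix
\section{Existence of the Steady State}\label{app:stable}

Take $\mu=1$, start the system empty, and extend the Poisson processes to negative times. Let $\Pi\triangleq\sum_{i=1}^k\Pi_i$. If $N(t)\ge k$, let $s\le t$ be the last time at which $N$ jumped from $k-1$ to $k$. All servers are on during $[s+\beta,t]$. Taking $v=(t-s-\beta)^+$ shows that
\[
N(t)\le k+\Pi_A(t-\beta,t]+\sup_{v\ge0}\Big(\Pi_A(t-\beta-v,\,t-\beta]-\Pi(t-v,\,t]\Big),
\]
and this bound is trivial if $N(t)<k$. The second term is Poisson with mean $R\beta$. The third is the maximum of a walk with up-rate $R$ and down-rate $k$, so it is at least $n$ with probability $\rho^n$. Hence every moment of $N(t)$ is bounded uniformly in $t$.

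Choose $n$ such that $\pr{N(t)\le n}\ge\frac12$ for all $t$. From any state with $N\le n$, the system is empty after time $\beta+1$ if no job arrives and $\Pi_1$ has at least $n$ points in the last unit of that time. So $\pr{N(t)=0}$ is bounded away from zero for $t\ge\beta+1$. Each empty period has mean $1/R$, so by the Renewal-Reward Theorem the time between entries to the empty state has finite mean. The process therefore has a stationary law, which is given by long-run time averages and inherits the moment bounds.

Finally, each server turns on and then off with positive probability in each of these cycles. So the cycles used in the proof of Lemma~\ref{lem:deficit} also have finite mean.

\end{document}
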